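\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\const}{\mathrm{const}}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Max-sum diversity on simply connected surfaces\\ of nonpositive curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In \emph{max-sum diversification} one selects $k$ out of $n$ points so that the sum of their pairwise distances is as large as possible. For distances of negative type the problem is $\NP$-hard and has a PTAS. We ask in which geometries the optimum itself can be found.

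We show that a linear program of polynomial size solves the problem on every complete, simply connected surface of nonpositive curvature, smooth or not. This covers the hyperbolic plane and the geodesic distance in simple polygons. The algorithm reads the distances and one Radon partition of every four points. It is exact if integer combinations of the distances can be compared. Otherwise it reaches additive error $2^{-b}$ in time polynomial in $b$ and the input size.

Conversely, we prove that the problem is $\NP$-hard on every complete Riemannian surface on which shortest paths are not unique, and hence on every closed surface, including the sphere. It is also $\NP$-hard on every complete Riemannian manifold of dimension at least three, and in a polygon with a single hole.
\end{abstract}

\section{Introduction}

Choosing a few items that are far apart is a basic task in facility location and in information retrieval. The space in which the items live is often not a vector space. Facilities inside a region are separated by paths that stay in the region, directions are compared by their angle on a sphere, and hierarchical data are commonly embedded in hyperbolic space~\cite{NK}. This paper studies how the geometry of the space determines the complexity of the task.

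Let $X$ be a set of $n$ points in a metric space, with distance matrix $D$. The \emph{dispersion} of $S\subseteq X$ is $f(S)=\sum_{p,q\in S}d(p,q)$. \emph{Max-sum diversification} with a cardinality constraint, or $\MSD_k$, is the problem
\begin{equation}\label{eq:msd}
\begin{array}{ll}
\text{maximize} & x^TDx\\[2pt]
\text{subject to} & \sum_{p\in X}x_p=k,\\[2pt]
& x\in\{0,1\}^X.
\end{array}
\end{equation}
In the version with \emph{scores}, a linear term $w^Tx$ is added to the objective.

\bigskip\noindent
Exact polynomial algorithms were given for trees by Tamir~\cite{Tamir} and for the real line by Ravi, Rosenkrantz and Tayi~\cite{RRT}. Later work concentrated on approximation. General metrics admit a factor of $1/2$~\cite{HRT}. Fekete and Meijer~\cite{FM} found a polynomial time approximation scheme (PTAS) for the $\ell_1$-distance in fixed dimension, and asked about the exact complexity in fixed dimension. Cevallos, Eisenbrand and Zenklusen~\cite{CEZ} obtained a PTAS for all distances of negative type, even under a matroid constraint; see also~\cite{CEZ2}. Their method, which is our starting point, solves a concave relaxation of~\eqref{eq:msd} and rounds with a small loss. They also proved $\NP$-hardness for this class of distances. Cevallos, Eisenbrand and Morell~\cite{CEM} gave a PTAS for doubling metrics and proved $\NP$-hardness for \emph{squared} Euclidean distances in $\R^3$.

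\subsubsection*{Contributions of this paper}

We show that on a large class of surfaces the relaxation of~\cite{CEZ} can be tightened until rounding loses nothing. The class is that of \emph{Busemann surfaces}: complete geodesic metric spaces, homeomorphic to $\R^2$, with nonpositive curvature in the sense recalled in Section~\ref{sec:prelim}. It contains all complete, simply connected Riemannian surfaces of nonpositive curvature, in particular the hyperbolic and the Euclidean plane. Every simple polygon, with its geodesic distance, is a convex subset of a Busemann surface. Chalopin, Chepoi and Naves~\cite{CCN} proved that Busemann surfaces embed isometrically into $L_1$. Hence the PTAS of~\cite{CEZ} applies to them, and we know of no stronger published guarantee for this class.

The algorithm needs no coordinates. Apart from the distances, it needs one \emph{Radon partition} of every four points of $X$, that is, a partition into two parts whose geodesic convex hulls meet. Such a partition always exists. In the hyperbolic plane and in simple polygons it is easy to compute (Remark~\ref{rem:input}).

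\begin{theorem}\label{thm:main}
Let $X$ be a set of $n$ points on a Busemann surface, given by their distances and by one Radon partition of every four of them. Consider $\MSD_k$ on $X$, without scores or with scores that are the values of a geodesically convex function on the convex hull of $X$.
\begin{enumerate}[i)]
\item An optimal solution can be computed deterministically in time polynomial in $n$, if finding the sign of an integer combination of distances and scores counts as one step.
\item In the bit model, a solution of value within $2^{-b}$ of the optimum can be computed in polynomial time from approximations of the distances and scores with error $2^{-b-\mathrm{poly}(n)}$.
\end{enumerate}
\end{theorem}

\noindent
Geodesic distances are usually irrational, so sign tests as in i) are needed even to compare two given solutions. The proof has three steps.

\begin{enumerate}[a)]
\item The distance on $X$ is a unique nonnegative combination of at most $\binom n2$ convex cuts. Each cut contributes a concave quadratic term to the objective. Interpolating these terms linearly between the integers yields a linear program.
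\item The gradient of the new objective extends to a function on the whole surface, and we prove that this function is geodesically convex. This is the main step. In the flat plane one can argue separately for each family of parallel lines. A curved surface has no such families, and we use a coupling argument that rests on the nonplanarity of $K_{3,3}$.
\item It follows that some optimal solution has its fractional points in convex position. These can be rounded along their cyclic order without loss.
\end{enumerate}

Our second result shows that, among Riemannian manifolds, Theorem~\ref{thm:main} is close to the limit of tractability. Manifolds are smooth, connected and without boundary.

\begin{theorem}\label{thm:hard}
Fix a space $\Sigma$ of one of the following kinds:
\begin{enumerate}[i)]
\item a complete Riemannian surface on which some two points are joined by more than one shortest path;
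\item a complete Riemannian manifold of dimension at least three;
\item the square $[-10,10]^2$ minus the open triangle with vertices $(\pm4,3)$ and $(0,4)$, with its geodesic distance.
\end{enumerate}
Given points of $\Sigma$ by rational coordinates in a fixed atlas, a number $k$, and an integer $Q$ in unary, it is $\NP$-hard under Turing reductions to solve $\MSD_k$, without scores, up to additive error $1/Q$.
\end{theorem}

\noindent
Case i) includes all closed surfaces and all complete surfaces that are not simply connected. In particular, it includes the angular distance between vectors of $\R^3$, one of the negative-type distances that motivate~\cite{CEZ}.

For complete Riemannian manifolds of nonpositive curvature and dimension at least two, the theorems leave no case open. On simply connected surfaces the problem is polynomial, given the primitives of Theorem~\ref{thm:main}, and on all other such manifolds it is $\NP$-hard. Without a curvature assumption, one class of surfaces remains unresolved; see Remark~\ref{rem:open}. We do not extend Theorem~\ref{thm:main} to matroid constraints.

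\section{Preliminaries}\label{sec:prelim}

We write $\chi^S$ for the characteristic vector of $S$, and $x(A)=\sum_{p\in A}x_p$. A \emph{cut} of a finite set $Y$ is a partition into two nonempty \emph{sides} $A$ and $Y\setminus A$, and we name it by either side. We put $\delta_A(p,q)=1$ if the cut separates $p$ from $q$, and $\delta_A(p,q)=0$ otherwise.

\subsubsection*{Busemann surfaces}

A \emph{segment} in a metric space is an isometric image of a compact interval, and a \emph{line} is an isometric image of $\R$. A \emph{Busemann surface} is a complete metric space $(\Omega,d)$, homeomorphic to $\R^2$, in which any two points are joined by a segment, and in which $t\mapsto d(\gamma(t),\gamma'(t))$ is convex for any two segments $\gamma,\gamma'$ traversed with constant speed over $[0,1]$. A function is (geodesically) \emph{convex} if it is convex along every segment in its domain. We use three properties of such a surface.
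\begin{itemize}
\item[(B1)] Any two points $p,q$ are joined by a unique segment $[p,q]$, and every segment lies on a line \cite[Section~2.3 and Lemma~1]{CCN}.
\item[(B2)] For every $z\in\Omega$, the function $d(z,\cdot)$ is convex.
\item[(B3)] On every finite $Y\subseteq\Omega$, the distance $d$ is a nonnegative combination of the functions $\delta_A$ \cite[Theorem~1]{CCN}.
\end{itemize}
By the Jordan--Schoenflies theorem, a line divides $\Omega$ into two closed \emph{halfplanes}, each homeomorphic to a Euclidean halfplane. By (B1), a halfplane contains the segment between any two of its points. We also use the following form of the nonplanarity of $K_{3,3}$.

\begin{theorem}[van Kampen~\cite{vK}]\label{thm:vk}
For every continuous map from $K_{3,3}$ to $\R^2$, there are two vertex-disjoint edges whose images meet.
\end{theorem}

\subsubsection*{Convex hulls}

The \emph{convex hull} $\conv(Z)$ is the smallest superset of $Z$ that contains the segment between any two of its points. Each of its points can be reached from $Z$ in finitely many steps, where a step picks a point on a segment between two earlier points. Induction on the number of steps gives a version of Jensen's inequality: if $Z$ is finite and $p\in\conv(Z)$, then there is a probability vector $\pi$ on $Z$ with
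\begin{equation}\label{eq:jensen}
g(p)\le\sum_{q\in Z}\pi_q\,g(q)\qquad\text{for all convex functions $g$ on }\conv(Z).
\end{equation}
A finite set is in \emph{convex position} if none of its points lies in the convex hull of the others. The next lemma is close to \cite[Lemma~13]{CCN}. We prove it in the form that we need.

\begin{lemma}\label{lem:cyclic}
Every set $Z$ in convex position has a cyclic order such that $[p,r]$ meets $[q,s]$ whenever $p,q,r,s$ appear in this order. In particular, any four points of $\Omega$ have a Radon partition.
\end{lemma}

\begin{proof}
Assume $|Z|\ge4$, and let $\Gamma$ be the union of all segments between points of $Z$. By (B1), two segments have a connected or empty intersection. So $\Gamma$ is a finite connected plane graph.

Let $p\in Z$. Pick another point $q\in Z$ and extend $[q,p]$ beyond $p$ by a ray. Suppose that the ray contains a point $v\ne p$ of $\Gamma$, say $v\in[r,s]$ with $r,s\in Z$. If $p\notin\{r,s\}$, then $p\in[q,v]\subseteq\conv(Z\setminus\{p\})$, a contradiction. If $p=r$, then $d(q,\cdot)$ initially has slope $1$ along $[p,s]$, and by (B2) it keeps this slope. Then $p\in[q,s]$, again a contradiction. Hence the ray meets $\Gamma$ only in $p$, and $p$ lies on the outer face of $\Gamma$.

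Place a new vertex in the outer face and join it to all points of $Z$ by internally disjoint arcs in that face. Order $Z$ as these arcs leave the new vertex. If $p,q,r,s$ appear in this order, then the arcs complete $[p,r]$ and $[q,s]$ to simple closed curves that cross at the new vertex. These curves must meet again, so $[p,r]$ meets $[q,s]$.
\end{proof}

\section{A relaxation built from convex cuts}\label{sec:relax}

Call a cut $A$ of a finite set $Y\subseteq\Omega$ \emph{convex} if $\conv(A)\cap\conv(Y\setminus A)=\emptyset$. Fix one Radon partition of every four points of $Y$, and let $\C(Y)$ be the family of cuts that induce none of these partitions. All convex cuts belong to $\C(Y)$.

Decompositions of planar distances into cuts go back to Crofton's formula and its combinatorial version by Alexander~\cite{Alexander}. We need the decomposition to be unique and computable. For this we use the polynomial proof of the Sauer--Shelah bound~\cite{Smolensky}; see~\cite{BD} for related results on independent families of cuts.

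\begin{lemma}\label{lem:cuts}
Let $Y\subseteq\Omega$ be finite.
\begin{enumerate}[i)]
\item The functions $\delta_A$ with $A\in\C(Y)$ are linearly independent. In particular, $|\C(Y)|\le\binom{|Y|}2$.
\item On $Y$ we have $d=\sum_{A\in\C(Y)}\lambda_A\delta_A$, where $\lambda\ge0$ is supported on convex cuts.
\item For $Y\subseteq Y'$, the decomposition on $Y$ arises from the one on $Y'$ by restricting the cuts to $Y$ and discarding those that become trivial.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Fix $y\in Y$, and encode each cut by the characteristic vector $a\in\{0,1\}^{Y\setminus\{y\}}$ of the side that avoids $y$. Let $V$ consist of the encodings of $\C(Y)$ and the zero vector. For any three points $p,q,r\ne y$, the Radon partition of $\{p,q,r,y\}$ excludes one value of $(a_p,a_q,a_r)$ on $V$. The indicator polynomial of this value vanishes on $V$ and has leading term $\pm a_pa_qa_r$. We can therefore lower the degree of every multilinear monomial of degree at least three. So every function on $V$ is a polynomial of degree at most two, and it has no constant term if it vanishes at zero. Since
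\[
a_p=\delta_A(p,y)\qquad\text{and}\qquad 2a_pa_q=\delta_A(p,y)+\delta_A(q,y)-\delta_A(p,q),
\]
the maps $A\mapsto\delta_A(p,q)$ span all functions on $\C(Y)$. This is equivalent to the claim.

ii) For each nonconvex cut of $Y$, choose a point in the convex hulls of both sides. Add it to $Y$, together with the finitely many points through which it is reached from either side. Apply (B3) to the enlarged set. If $r\in[p,q]$, then $d(p,q)=d(p,r)+d(r,q)$, so no cut of positive weight separates $r$ from both $p$ and $q$. Hence a cut of positive weight cannot restrict to a nonconvex cut of $Y$, as the chosen point would lie on both of its sides.

iii) A convex cut of $Y'$ restricts to a convex or trivial cut of $Y$. By i), there is only one decomposition of $d$ into convex cuts of $Y$.
\end{proof}

The family $\C(X)$ can be listed in polynomial time by inserting the points one at a time. Indeed, each member of $\C(Y)$ restricts to a member of $\C(Y\setminus\{y\})$ or to the trivial partition. The weights $\lambda$ then solve a linear system with a $0/1$-matrix of full column rank. So each $\lambda_A$ is a rational combination of distances whose coefficients have $\mathrm{poly}(n)$ bits.

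For $|S|=k$ we have $f(S)=\sum_A2\lambda_A|S\cap A|\,(k-|S\cap A|)$. Let $\varphi:[0,k]\to\R$ interpolate $j\mapsto2j(k-j)$ linearly between consecutive integers, that is,
\[
\varphi(u)=\min_{j=0,\dots,k-1}2\big((k-2j-1)u+j(j+1)\big).
\]
This function is concave and satisfies $\varphi(u)=\varphi(k-u)$. Our relaxation is
\begin{equation}\label{eq:lp}
\begin{array}{ll}
\text{maximize} & F(x)=\sum_{A\in\C(X)}\lambda_A\,\varphi(x(A))+w^Tx\\[3pt]
\text{subject to} & x(X)=k,\\[2pt]
& x\in[0,1]^X.
\end{array}
\end{equation}
On integral points, $F$ agrees with the objective of $\MSD_k$. With $2u(k-u)$ in place of $\varphi(u)$, we would obtain the relaxation of~\cite{CEZ}. Introducing variables $t_A$ with $0\le t_A\le\varphi(x(A))$ turns~\eqref{eq:lp} into a linear program with $O(n^2)$ variables and $O(n^2k)$ constraints. The constraints have small integer coefficients, and the distances occur only in the objective.

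\section{Max-sum diversification on Busemann surfaces}\label{sec:exact}

Throughout this section, $X$ and $w$ are as in Theorem~\ref{thm:main}. We derive that theorem from the following one.

\begin{theorem}\label{thm:exact}
The relaxation~\eqref{eq:lp} has an integral optimal solution. This remains true after fixing any set of variables $x_p$ to values in $\{0,1\}$, as long as the program stays feasible.
\end{theorem}

We first extend the gradient of $F$ to the whole surface. Let $\psi(u)$ be the mean of the one-sided derivatives of $\varphi$ at $u$, where at $0$ and $k$ we take the only one. Then $\psi$ is nonincreasing, $|\psi|\le2k$ and $\psi(k-u)=-\psi(u)$. Fix $z_0\in X$. For a feasible $x$, extended by zero outside $X$, define the \emph{potential}
\[
U_x(q)=\sum_{H:\ q\in H,\ z_0\notin H}\lambda_H\,\psi(x(H))\qquad(q\in\Omega).
\]
Here $H$ ranges over the sides of the convex cuts of any finite set $Y\supseteq X\cup\{q\}$. By Lemma~\ref{lem:cuts}~iii), the choice of $Y$ does not matter. The antisymmetry of $\psi$ gives
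\begin{equation}\label{eq:diff}
U_x(q)-U_x(p)=\sum_{H:\ q\in H,\ p\notin H}\lambda_H\,\psi(x(H)),
\end{equation}
so $U_x$ is $2k$-Lipschitz. Since $\varphi(v)\le\varphi(u)+\psi(u)(v-u)$, any two feasible vectors $x,y$ satisfy
\begin{equation}\label{eq:super}
F(y)\le F(x)+\sum_{q\in X}\big(U_x(q)+w_q\big)(y_q-x_q).
\end{equation}
The next lemma is the heart of the argument. Its proof comes after that of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:convex}
For every feasible $x$, the potential $U_x$ is convex.
\end{lemma}

\subsection*{Spreading and rounding}

A convex potential pushes mass to extreme points. Bj\"orck~\cite{Bjorck} used this principle to study measures that maximize the mean Euclidean distance. We apply it to the fractional coordinates only, and then round them by systematic sampling~\cite{Madow}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Choose an optimal $x$ for which $Z=\{p:0<x_p<1\}$ is smallest. Only coordinates in $Z$ will be changed, so fixed variables keep their values.

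Suppose that some $p\in Z$ lies in $\conv(Z\setminus\{p\})$, and let $\pi$ be the probability vector on $Z\setminus\{p\}$ from~\eqref{eq:jensen}. Put $x'=x+\eta(\pi-\chi^{\{p\}})$, where $\eta>0$ is as large as feasibility allows. The function $g=U_{x'}+w$ is convex on $\conv(X)$. Applying~\eqref{eq:super} at $x'$ gives
\[
F(x)\le F(x')+\eta\Big(g(p)-\sum_q\pi_q\,g(q)\Big)\le F(x').
\]
So $x'$ is optimal and has fewer fractional coordinates, a contradiction. Thus $Z$ is in convex position.

List $Z$ as $z_1,\dots,z_m$ in the cyclic order of Lemma~\ref{lem:cyclic}. The number $x(Z)$ is an integer. Divide $[0,x(Z))$ into consecutive half-open intervals of lengths $x_{z_1},\dots,x_{z_m}$, and draw $\xi\in[0,1)$ uniformly. Let $S$ consist of the points with $x_p=1$ and of those $z_i$ whose interval meets $\xi+\Z$. Then $|S|=k$ and $\Pr[p\in S]=x_p$ for all $p$.

By Lemma~\ref{lem:cyclic}, the two sides of a convex cut cannot alternate on four points of $Z$. So one side $A$ meets $Z$ in a possibly empty block $z_i,\dots,z_j$, and therefore
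\[
|S\cap A|\in\{\lfloor x(A)\rfloor,\lceil x(A)\rceil\}.
\]
The function $\varphi$ is linear between these two integers, which gives $\mathbb E\,\varphi(|S\cap A|)=\varphi(x(A))$. Hence $\mathbb E\,F(\chi^S)=F(x)$, and some outcome $\chi^S$ is optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Process the points one by one. For each point $p$, solve~\eqref{eq:lp} with $x_p=0$ and with $x_p=1$, keeping the earlier decisions, and fix $x_p$ to the better feasible value. By Theorem~\ref{thm:exact}, the optimal value never drops. It remains to deal with the irrational objective.

For ii), use the approximate data. With the stated precision, the objective changes by at most $2^{-b}/(2n)$ on the whole feasible polytope. So each of the $n$ decisions loses at most $2^{-b}/n$.

For i), let $v$ be the vector of all distances and scores. Comparing two vertices of the polytope amounts to finding the sign of $a^Tv$ for an integer vector $a$ with $\mathrm{poly}(n)$ bits. The algorithm of Frank and Tardos~\cite{FT} replaces $v$ by an integer vector with $\mathrm{poly}(n)$ bits that preserves all these signs. Sign tests suffice to run it. Each of its polynomially many rounds approximates $v/\|v\|_\infty$ to polynomially many bits, which we do by binary search. The round then finds a simultaneous Diophantine approximation $u/q$, and continues with a positive multiple of $qv-\|v\|_\infty u$. The entries of the latter vector are again integer combinations of the original entries, with coefficients of polynomial bit length. The replacement preserves the optimal solutions on every face of the polytope, so we can run the procedure above in exact rational arithmetic.
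\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Fix a segment and extend it to a line $\ell$. Let $X_1$ be the set of points of $X$ in one closed halfplane of $\ell$, and let $X_2=X\setminus X_1$. Divide the segment by points $p_0,\dots,p_N$ into $N$ \emph{steps} of equal length $h$, and consider the decomposition of $d$ on $X\cup\{p_0,\dots,p_N\}$.

The cuts that separate $p_{i-1}$ from $p_i$ have total weight $h$. Draw one of them with probability proportional to its weight, and let $H_i$ be the side that contains $p_i$. Since the cut is convex, $H_i$ contains $p_j$ exactly when $j\ge i$. Put $u_i(z)=\Pr[z\in H_i]$ for $z\in X$. Then
\begin{align}
U_x(p_i)-U_x(p_{i-1})&=h\cdot\mathbb E\,\psi(x(H_i)),\label{eq:inc}\\
d(z,p_i)-d(z,p_{i-1})&=h\cdot(1-2u_i(z)).\notag
\end{align}
By (B2), each $u_i(z)$ is nonincreasing in $i$. We will show that, for all but a bounded number of steps, these marginals determine the distribution of $H_i\cap X$.

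For step $i$, let $E_z$ be the event $\{z\in H_i\}$ if $z\in X_1$, and the event $\{z\notin H_i\}$ if $z\in X_2$. Call the step \emph{bad} for the pair $z,z'$ if both $E_z\setminus E_{z'}$ and $E_{z'}\setminus E_z$ have positive probability. We claim that each pair has at most one bad step.

First let $z\in X_1$ and $z'\in X_2$, and fix a point $v\in[z,z']\cap\ell$. If step $i$ is bad, then some convex cut separates $\{z,z',p_i\}$ from $p_{i-1}$. Thus $p_{i-1}\notin[v,p_i]$, so $v$ comes strictly after $p_{i-1}$ on $\ell$. Another convex cut separates $\{z,z',p_{i-1}\}$ from $p_i$, so $v$ comes strictly before $p_i$. This determines $i$.

Now let $z,z'$ both lie in $X_1$ or both in $X_2$, and suppose that two steps $i<j$ are bad. At each of them, one cut has $z$ on the forward side and $z'$ on the backward side, and another cut has them the other way around. Let $P=\{p_{i-1},p_i,p_j\}$. Any two points of $P$ are separated at step $i$ or at step $j$. So for all distinct $p,p'\in P$, some convex cut separates $\{z,p\}$ from $\{z',p'\}$, and therefore
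\begin{equation}\label{eq:disjoint}
[z,p]\cap[z',p']=\emptyset.
\end{equation}
In particular, a segment from $z$ or $z'$ to a point of $P$ contains no other point of $P$. These six segments lie in one closed halfplane. Join the three points of $P$ to a point in the interior of the other halfplane, by arcs that meet $\ell$ only at their ends. Together with the six segments, this gives a continuous map from $K_{3,3}$ to $\Omega$. By~\eqref{eq:disjoint}, vertex-disjoint edges have disjoint images. This contradicts Theorem~\ref{thm:vk} and proves the claim.

Thus all but at most $n^2$ steps are \emph{good}, meaning bad for no pair. At a good step the events $E_z$ form a chain. So they are jointly distributed like the events $\{\xi<\Pr[E_z]\}$, where $\xi$ is uniform in $[0,1)$. In other words, $H_i\cap X$ is distributed like
\[
\{z\in X_1:\ \xi<u_i(z)\}\ \cup\ \{z\in X_2:\ \xi\ge1-u_i(z)\}.
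\]
For fixed $\xi$, this set shrinks as $i$ grows. Since $x\ge0$ and $\psi$ is nonincreasing, the increments~\eqref{eq:inc} are nondecreasing along the good steps.

Let $N>n^2$, and replace the increment of each bad step by that of a nearest good step. This yields a convex sequence that differs from $U_x(p_0),\dots,U_x(p_N)$ by at most $4kn^2h$. As $U_x$ is Lipschitz, letting $N\to\infty$ shows that $U_x$ is a uniform limit of convex functions on the segment.
\end{proof}

\begin{remark}\label{rem:input}
In the Klein model of the hyperbolic plane, segments are Euclidean segments, so the Radon partitions are the Euclidean ones. A simple polygon extends to a Busemann surface by gluing a halfplane to each edge \cite[Section~2.4]{CCN}, and its shortest paths can be computed in polynomial time~\cite{LP}. To find a Radon partition of four points, compute the six paths between them. If two paths with disjoint pairs of endpoints meet, we are done. Otherwise, by the proof of Lemma~\ref{lem:cyclic}, one of the points is not on the outer face of the union of the paths, and this point lies in the convex hull of the other three. In both settings, Theorem~\ref{thm:main}~ii) thus applies to inputs with rational coordinates.
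\end{remark}

\begin{remark}\label{rem:open}
We have only used that $\Omega$ is homeomorphic to $\R^2$ and satisfies (B1)--(B3). This also holds for every complete Riemannian surface on which the distance from each point is convex along all geodesics, with (B3) given by Crofton's formula~\cite{Santalo}. These are the simply connected surfaces without focal points. The only complete Riemannian manifolds of dimension at least two that we leave open are therefore the surfaces that have unique shortest paths and a nonconvex distance function $d(z,\cdot)$.
\end{remark}

\section{Hardness on other manifolds}\label{sec:hard}

We first show that nonconvex scores make the problem hard in the Euclidean plane. We then show that each space of Theorem~\ref{thm:hard} can imitate these scores by adding points that every good solution must contain.

\subsection*{A planar problem with scores}

An orientation of an edge-weighted graph is \emph{balanced} if incoming and outgoing weights agree at every vertex. Problems of this kind are known from graph drawing~\cite{GT}. We include a short proof of the version that we use.

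\begin{lemma}\label{lem:orient}
It is $\NP$-hard to decide whether a simple planar graph with polynomially bounded positive integer weights has a balanced orientation.
\end{lemma}

\begin{proof}
Take an instance of exact cover by $3$-sets. By repeating sets, assume that each element $u$ lies in $n_u\ge3$ sets. Create a vertex for each set, a vertex for each element, and two vertices $s,t$. Join each set to its elements with weight $1$ and to $s$ with weight $3$. Join each element $u$ to $t$ with weight $n_u-2$, and join $s$ to $t$ with weight $\sum_u(n_u-2)$.

Up to reversing all edges, the last edge points to $t$. Balance at $t$ means that all other edges leave $t$. Balance at an element then means that exactly one unit edge enters it. Balance at a set means that its unit edges all leave or all enter. Balance at $s$ follows from balance elsewhere. So a balanced orientation exists exactly when an exact cover does.

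To make the graph planar, number its edges $1,\dots,m$ and multiply all weights by $2m+1$. Replace the $j$-th edge $uv$, of weight $\rho$, by edges $uu'$ and $v'v$ of weight $\rho$ and two parallel edges $u'v'$ of weights $j$ and $\rho-j$. This does not change the answer, and the $2m$ parallel edges have distinct weights. Draw the graph so that only these edges cross, two at a time and polynomially often, and put a vertex at each crossing. The two weights at a crossing differ, so balance forces both edges to keep their direction. Finally, subdivide edges to make the graph simple.
\end{proof}

In the next reduction, pairs of nearby points act as spins. Spin systems were also used by Emmerich~\cite{Emmerich} to prove hardness of Riesz energy minimization in the plane. We write $|\cdot|$ for Euclidean length.

\begin{lemma}\label{lem:scores}
The following problem is $\NP$-hard. The input consists of sets $X,T$ of rational points in the unit disc, with $|X|=2m$ and $|T|=m$, and an integer $Q$ in unary. Let $w(p)=-\sum_{q\in T}|p-q|$. The task is to maximize, up to additive error $1/Q$,
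\[
g(S)=\sum_{p,q\in S}|p-q|+2\sum_{p\in S}w(p)\qquad\text{over all $S\subseteq X$ with $|S|=m$.}
\]
\end{lemma}

\begin{proof}
For finitely supported functions $\nu,\omega:\R^2\to\R$ with sum zero, put
\[
\langle\nu,\omega\rangle=-\tfrac12\sum_{p,q}\nu(p)\,\omega(q)\,|p-q|.
\]
With $e_\theta=(\cos\theta,\sin\theta)$, Crofton's formula gives
\[
\|\nu\|^2:=\langle\nu,\nu\rangle=\frac12\int_0^\pi\!\!\int_\R\nu\big(\{p:p^Te_\theta\le t\}\big)^2\,dt\,d\theta .
\]
So this is an inner product. Since $g(S)=\const-2\|\chi^S-\chi^T\|^2$, the task is to minimize $\|\chi^S-\chi^T\|^2$. We use two facts.
\begin{itemize}
\item[(F1)] If $\nu\ne0$ is integral and supported on at most $s$ points with mutual distances at least $r$, then $\|\nu\|^2=\Omega(r/s)$. Indeed, fix a point of the support. For at least half of all $\theta$, its projection has distance at least $r/(4s)$ from all other projections, and the integrand is at least $1$ on one side of it.
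\item[(F2)] For an oriented segment $a$, let $\partial a$ be $1$ at its head and $-1$ at its tail. Then $\|\partial a\|^2=|a|$, and collinear segments with disjoint interiors are orthogonal. For disjoint segments, $\langle\partial a,\partial b\rangle=\int_a\int_bK(p,q)$, where $K$ is the mixed derivative of $-\frac12|p-q|$ in the directions of $a$ and $b$. We have $|K|=O(|p-q|^{-1})$ and $|\nabla K|=O(|p-q|^{-2})$.
\end{itemize}

\emph{Construction.} Take a graph from Lemma~\ref{lem:orient}, with weights $\rho_e$. Draw it with straight edges and without crossings on a polynomial integer grid~\cite{FPP}, and give each edge a reference orientation. Let $M$ bound the numbers of vertices and edges, the coordinates, the edge lengths and the weights. As the coordinates are integers,
\begin{equation}\label{eq:sep}
\begin{array}{c}
\text{a point of an edge at distance $s$ from its nearer end}\\
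\text{has distance at least $s/M^{O(1)}$ from all other edges.}
\end{array}
\end{equation}
Cut each edge into $N$ equal \emph{cells}, and let $T$ be the set of their midpoints. For a cell $a$ of an edge $e$, write $\rho_a=\rho_e$, and put into $X$ the two points of $a$ at distance $\tau\rho_a|a|$ from its midpoint. The parameters $N$ and $\tau\le1/(4M)$ are chosen below.

Call $S$ \emph{proper} if it contains one point from each cell. In this case $\chi^S-\chi^T=\sum_a\sigma_a\partial a'$, where $\sigma_a\in\{\pm1\}$ and $a'\subseteq a$ is the segment between the midpoint and the chosen point, with the reference orientation. Put $\omega_S=\sum_a\sigma_a\rho_a\partial a$. A balanced orientation yields a proper set with $\omega_S=0$.

\emph{The value of a proper set.} Let $a,b$ be cells of different edges, in positions $i,j\ge1$ counted from the nearer ends of these edges. We claim that
\[
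\big|\langle\partial a',\partial b'\rangle-\tau^2\rho_a\rho_b\langle\partial a,\partial b\rangle\big|\le\frac{\tau^2M^{O(1)}}{N(i+j)^2}.
\]
If $i+j>2$, then by~\eqref{eq:sep} the cells have distance at least $(i+j)/(NM^{O(1)})$. Both terms equal $\tau^2\rho_a\rho_b|a||b|$ times an average of $K$ over a part of $a\times b$, and $K$ varies by at most $NM^{O(1)}/(i+j)^2$ there. If $i=j=1$, each term is at most $\tau^2M^{O(1)}/N$ in absolute value, the first by~\eqref{eq:sep} and (F2), the second by Cauchy--Schwarz. This proves the claim. Summing over all pairs of cells gives
\begin{equation}\label{eq:value}
\|\chi^S-\chi^T\|^2=\theta_0+\tau^2\Big(\|\omega_S\|^2\pm M^{O(1)}\frac{\log N}N\Big),\qquad\theta_0=\sum_e(\tau\rho_e-\tau^2\rho_e^2)\,|e|.
\end{equation}

\emph{Soundness.} Suppose that no balanced orientation exists. We show that every proper $S$ has $\eta:=\|\omega_S\|\ge\eta_0$, for some $\eta_0=M^{-O(1)}$ that does not depend on $N$.

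Let $\beta$ be a small constant times $M^{-5}$, and let $e^\circ$ be the edge $e$ with a piece of length $\beta$ removed at each end. Let $h_e$ be the function on $e$ that equals $\sigma_a\rho_e$ on the cell $a$, and put
\[
V_e(p)=\sum_{e'\ne e}\int_{e'}K(p,q)\,h_{e'}(q)\,dq\qquad(p\in e^\circ).
\]
By~\eqref{eq:sep} and (F2), the function $V_e$ is $R$-Lipschitz for some $R=M^{O(1)}$, and we may take $R\ge1/\beta$. For every segment $I\subseteq e^\circ$ we have $\langle\omega_S,\partial I\rangle=\int_I(h_e+V_e)$. Applying Cauchy--Schwarz to combinations of such segments, and using that step functions are dense in $L^2$, we get
\[
\int_{e^\circ}(h_e+V_e)^2\le\eta^2.
\]
Call a point of $e^\circ$ \emph{typical} if $|h_e+V_e|\le\frac12$ there. The other points have measure at most $4\eta^2$.

We may assume $4\eta^2<1/(8R)$, as otherwise we are done. Divide $e^\circ$ into intervals of length between $1/(8R)$ and $1/(4R)$. Each of them contains a typical point. At two typical points in the same or in adjacent intervals, the values of $h_e$ differ by at most $3/2$, so they are equal. Hence $h_e$ equals a constant $c_e\in\{\pm\rho_e\}$ outside a subset of $e$ of measure at most $3\beta$. By (F2) and the triangle inequality,
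\[
\Big\|\sum_ec_e\,\partial e\Big\|\le\eta+2M^2\sqrt{3\beta}.
\]
The function on the left is integral, and it is nonzero because no orientation is balanced. By (F1) its norm is $\Omega(M^{-1/2})$. Our choice of $\beta$ now gives $\eta=\Omega(M^{-1/2})$, as required.

\emph{Parameters.} We may assume $\eta_0\le1$. Choose $N=M^{O(1)}$ so that the error term in~\eqref{eq:value} is at most $\eta_0^2/4$. Suppose that $|S|=m$ and $S$ is not proper. Moving its points to the midpoints of their cells changes $\|\chi^S-\chi^T\|$ by at most $mM\sqrt\tau$. The result is a nonzero integral function on $T$, whose norm is at least $M^{-O(1)}$ by (F1). As $\theta_0\le\tau M^3$, a small enough $\tau=M^{-O(1)}$ ensures $\|\chi^S-\chi^T\|^2>\theta_0+\tau^2$ for all such $S$.

So the minimum is at most $\theta_0+\frac14\tau^2\eta_0^2$ if a balanced orientation exists, and at least $\theta_0+\frac34\tau^2\eta_0^2$ otherwise. The gap remains inverse polynomial after scaling into the unit disc.
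\end{proof}

\subsection*{Removing the scores}

Two distinct points $o,a$ of a surface form a \emph{fold} if the metric is smooth near both and, near $(o,a)$, the distance is the minimum of two smooth functions $d_1,d_2$ with the following properties. They agree at $(o,a)$, and their gradients there, with respect to either argument, are distinct unit vectors. In the polygon of Theorem~\ref{thm:hard}, the points $o=(0,0)$ and $a=(0,6)$ form a fold, given by the two paths through $(\pm4,3)$.

\begin{lemma}\label{lem:fold}
A complete Riemannian surface on which shortest paths are not unique has a fold or is a round sphere.
\end{lemma}

\begin{proof}
We use two results from Riemannian geometry. By Hebda~\cite{Hebda}, every point of the cut locus of a point $a$, outside a set of one-dimensional Hausdorff measure zero, is joined to $a$ by exactly two shortest paths and is not conjugate to $a$ along either. Such a point forms a fold with $a$: by the implicit function theorem the two geodesics vary smoothly with their ends, and their directions differ at both ends. By Green~\cite{Green} (see also~\cite[Chapter~5]{Besse}), a closed surface on which every cut locus is a single point is a round sphere.

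Suppose that there is no fold, and let $a$ be a point with nonempty cut locus. This cut locus has one-dimensional measure zero, so its connected subsets are single points. The cut time is a continuous map from the directions at $a$ to $(0,\infty]$. On a connected component of the directions where it is finite, the cut point is constant, and hence so is the cut time. By continuity, that component is the whole circle. Thus the cut locus of $a$ is a single point, and the surface is compact. Then every point has a nonempty cut locus, so the same argument applies to every point, and Green's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take an instance $X,T,Q$ of Lemma~\ref{lem:scores} and put $\gamma=1/(20m^2Q)$. Constants may depend on $\Sigma$. In a bounded part of $\Sigma$ we place a \emph{candidate} $\hat p$ for each $p\in X$, and polynomially many \emph{anchors}. We choose $k$ so that exactly $m$ points must be left out. Let $W(z)$ be the sum of the distances from $z$ to all anchors. For an inverse polynomial $\epsilon$ and a large constant $C$, we will ensure:
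\begin{itemize}
\item[(R1)] the value of $W$ at every anchor exceeds its value at every candidate by at least $Cm$;
\item[(R2)] $d(\hat p,\hat q)=\epsilon(|p-q|\pm\gamma)$ and $W(\hat p)=\const+\epsilon(w(p)\pm\gamma)$ for all $p,q\in X$.
\end{itemize}
These conditions suffice. Every $k$-set contains a candidate and differs from the set of anchors in at most $3m$ points. If it omits an anchor, then by (R1) exchanging a candidate for that anchor gains more than $1$. So a nearly optimal $k$-set consists of all anchors and the candidates of some $S\subseteq X$ with $|S|=m$. By (R2), its dispersion is $\const+\epsilon(g(S)\pm3m^2\gamma)$. Solving $\MSD_k$ with error $\epsilon/(2Q)$ therefore maximizes $g$ with error $1/Q$. In each construction below, $\epsilon$ is chosen last.

\medskip
\emph{The sphere.} We may take the radius to be $1$, and we describe points by nonzero vectors in $\R^3$. Let $\hat p=(\epsilon p,1)$. The anchors are the points $-(\epsilon q,1)$ for $q\in T$, and $L$ copies of each of $(\pm1,0,1)$ and $(0,\pm1,1)$. The sum of the distances to these four points is $\pi$ at the north pole, $7\pi/6$ at each of them, and $3\pi$ at the south pole. So (R1) holds for a suitable $L=O(m)$. This sum has zero gradient at the north pole. Moreover, the distance from $\hat p$ to $(\epsilon q,1)$ is $\epsilon|p-q|+O(\epsilon^2)$, and its distance to $-(\epsilon q,1)$ is $\pi$ minus that. Hence $W(\hat p)=\const+\epsilon w(p)+O(m\epsilon^2)$, which gives (R2).

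\medskip
\emph{Surfaces with a fold.} Choose normal coordinates $z=(x,y)$ at $o$ in which the gradients of $d_1,d_2$ are $(\pm c,b)$, with $c>0$ and $b\ge0$. Since the gradients at $a$ differ as well, there is a smooth curve $a(t)$ with $a(0)=a$ such that
\[
d(z,a(t))=d(o,a)+by+b't-c\,|x-t|+O(|z|^2+t^2)
\]
for some constant $b'$. Let $\hat p$ be the point with coordinates $\epsilon p$, so that $d(\hat p,\hat q)=\epsilon|p-q|+O(\epsilon^2)$.

Fix a small constant $r>0$, and let $n_\pm=(0,\pm r)$ and $e_\pm=(\pm r,0)$. The sum of the distances to these four points is $4r$ at $o$, with zero gradient. It exceeds $4.5r$ at each of the four points and near $a$. The sum $d(z,n_+)+d(z,n_-)$ is at least $2r$ everywhere. Near $o$ it equals $2r+\kappa x^2+O(|z|^3)$, with $\kappa>0$. For parameters $J,\Lambda,L$ and $t_1,\dots,t_J\in[-1,1]$, we use four groups of anchors:
\begin{enumerate}[1.]
\item the points $a(\epsilon t_1),\dots,a(\epsilon t_J)$;
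\item $\lfloor bJ\rfloor$ copies of $n_+$;
\item $\lfloor\Lambda/(\kappa\epsilon)\rfloor$ copies of each of $n_+,n_-$;
\item $L$ copies of each of $n_+,n_-,e_+,e_-$.
\end{enumerate}
Consider the difference between the values of $W$ at an anchor and at a candidate. Group~4 contributes $\Omega(L)$ to it, group~3 at least $-O(\Lambda\epsilon)$, and groups~1 and~2 at least $-O(J)$. So (R1) holds if $L$ is a large constant times $J+m$. With $\alpha=bJ-\lfloor bJ\rfloor$ and $p=(x_p,y_p)$, we have
\[
W(\hat p)=\const+\epsilon\Big(\Lambda x_p^2+\alpha y_p-c\sum_{j=1}^J|x_p-t_j|\Big)+O\big((\Lambda+L)\epsilon^2\big).
\]
For (R2) it remains to arrange that, for all $p\in X$,
\begin{equation}\label{eq:interp}
\sum_{j=1}^J|x_p-t_j|=\const+G_p,\qquad\text{where }G_p=\frac{\Lambda x_p^2+\alpha y_p-w(p)}c.
\end{equation}

By moving the points of $X$ slightly at the outset, and doubling $Q$, we may assume that their first coordinates differ by at least an inverse polynomial $\Delta$. Let $\Lambda$ be a large constant times $m/\Delta^2$. Then, whatever $\alpha\in[0,1)$ is, the slopes of the polygonal line through the points $(x_p,G_p)$ are $O(\Lambda)$ and increase by at least $2$ at each inner vertex. Fix an even $J=O(\Lambda)$ that exceeds this bound on the absolute slopes by at least $2$. This also fixes $\alpha$.

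Through each point $(x_p,G_p)$ there is now a supporting line whose slope is an even integer in $[-J,J]$. The maximum of these lines is convex and piecewise linear, with even slopes in $[-J,J]$. On $[-1,1]$, every such function has the form $\const+\sum_{j=1}^J|x-t_j|$: place one $t_j$ for each increase of the slope by $2$, and distribute the remaining ones between $-1$ and $1$ to match the initial slope. This proves~\eqref{eq:interp}. By Lemma~\ref{lem:fold}, cases i) and iii) are covered.

\medskip
\emph{Dimension at least three.} In $\R^3$, take as anchors $L$ copies of each of $(\pm12,0,-5)$ and $(0,\pm12,-5)$. The sum of the distances to these four points is $24+24\sqrt2>57$ at each of them. Near the origin it is $52+\frac{20}{13}z_3+O(|z|^2)$. Put $\hat p=\epsilon\big(p,\frac{13}{20L}w(p)\big)$. Then
\[
d(\hat p,\hat q)=\epsilon\big(|p-q|+O(m/L)\big),\qquad W(\hat p)=52L+\epsilon w(p)+O(L\epsilon^2).
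\]
So (R1) and (R2) hold if $L$ is a large constant times $m/\gamma$. For a general manifold, scale this instance by a factor $\epsilon'$ and place it in normal coordinates. Each distance becomes $\epsilon'$ times the old one, up to $O(\epsilon'^2)$. A small inverse polynomial $\epsilon'$ preserves the gap.

\medskip
\emph{Encoding.} All constructions tolerate inverse polynomial errors. So we may round $w$ and the coordinates, and separate repeated points. We may also replace the curve $a(t)$, and the changes from normal coordinates to the given atlas, by Taylor polynomials of fixed degree. The reduction then depends on finitely many real constants of $\Sigma$, each needed to logarithmically many bits. These constants need not be computable. We try all polynomially many possibilities, and keep the returned set $S$ with the largest value $g(S)$, evaluated to sufficient precision.
\end{proof}

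\end{document}
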